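# Sharp Iteration Complexity of Linesearches in Inertial Algorithms for Nonmonotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuyen, Manh and Dinh proved the convergence of two inertial algorithms for variational inequalities with a Minty solution. The two differ only in the linesearch, which tests an inner product in one and a norm in the other. We determine the worst-case number of iterations needed to reach residual $\varepsilon$ when the mapping is $\nu$-Hölder and one-sided $\sigma$-Hölder, where $0<\nu<1$ and $\nu\le\sigma\le1$, with fixed and sufficiently large constants. The order is $\varepsilon^{-2/\nu}$ for the norm test and $\varepsilon^{-2-2(1-\nu)/\sigma}$ for the inner product test. The latter is optimal among all stepsize rules for this scheme that behave like backtracking in their first four iterations. Without constraints, the optimal exponent among these rules is $2(1+\sigma)/(\sigma(1+\nu))$. The published inner product linesearch attains it exactly when $\sigma\le1/(1+\nu-\nu^2)$, and a longer first trial step always attains it. The lower bounds hold in dimension at most five, for all admissible inertial factors. A planar example shows that the ranking of the two tests can reverse outside these classes.

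*2020 Mathematics Subject Classification.* 47J20, 65K15, 90C33, 90C60.

*Key words and phrases.* variational inequality, nonmonotone, inertial algorithm, linesearch, lower bound.

## 1. Introduction

Let $C\subset\mathbb R^n$ be nonempty, closed and convex, with metric projection $P_C$, and let $F\colon\mathbb R^n\to\mathbb R^n$ be continuous. The problem VIP$(C,F)$ asks for $x\in C$ with $\langle F(x),y-x\rangle\ge0$ for all $y\in C$. For each $\lambda>0$, its solutions are the zeros of the residual
$$r(x,\lambda)=x-P_C(x-\lambda F(x)).$$
In place of monotonicity, we assume that the set of Minty solutions
$$S_M=\{p\in C:\langle F(y),y-p\rangle\ge0\ \ \forall\,y\in C\}$$
is nonempty.

Under this assumption, Ye and He [11] obtained convergent iterates by projecting onto the intersection of $C$ with all separating half-spaces found so far. Ye [10] showed that the farthest of these half-spaces suffices. Tuyen, Manh and Dinh [9] added inertia. Their algorithms have the following common form.

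**Algorithm A.** Choose $x^0,x^1\in C$, $\theta\in[0,1)$ and $\mu_k>0$ with $\mu:=\sum_k\mu_k<\infty$. For $k=1,2,\dots$:

*Step 1.* Choose $\theta_k\in[0,\theta]$ with $\theta_k\|x^k-x^{k-1}\|\le\mu_k$, and put $w^k=x^k+\theta_k(x^k-x^{k-1})$.

*Step 2.* Choose a stepsize $\lambda_k>0$, and put
$$z^k=P_C(w^k-\lambda_kF(w^k)),\qquad g^k=w^k-z^k-\lambda_k\big(F(w^k)-F(z^k)\big).$$

*Step 3.* Store the cut $T_k=\{x:\langle g^k,x-z^k\rangle\le0\}$. Let $x^{k+1}$ be the projection of $w^k$ onto a member of $\{T_1,\dots,T_k\}$ farthest from $w^k$.

Fix $\tau>0$ and $q,\delta\in(0,1)$. Writing $w=w^k$ and $z=P_C(w-\lambda F(w))$, the two linesearches of [9] return the first $\lambda$ among $\tau,\tau q,\tau q^2,\dots$ that passes one of the following tests.

**Rule I** (Algorithm 1 of [9]).
$$\lambda\langle F(w)-F(z),w-z\rangle\le\delta\|w-z\|^2.\tag{1.1}$$

**Rule N** (Algorithm 2 of [9]).
$$\lambda\|F(w)-F(z)\|\le\delta\|w-z\|.\tag{1.2}$$

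Both tests are classical; see Solodov and Tseng [8] for (1.1) and Khobotov [7] for (1.2). Convergence under either rule is proved in [9], without an iteration bound. Remarks 3.6 and 4.7 there note that (1.2) implies (1.1), and suggest that differences in running time come from the cost of evaluating the tests. The closest quantitative result we know is due to Dang and Lan [3], who obtained an $O(\varepsilon^{-2/\nu})$ bound for extragradient methods with a $\nu$-Hölder mapping and a Minty solution.

We ask whether the choice of test changes the number of iterations, and how much a different stepsize rule could gain. Test (1.1) sees only the variation of $F$ along $w-z$. We therefore use both a Hölder exponent $\nu$ and a one-sided exponent $\sigma\ge\nu$ (Definition 2.1). Theorems 3.4 and 4.7 show that the worst-case number of iterations before $\|r(w^k,1)\|<\varepsilon$ has exact order $\varepsilon^{-a}$, with $a$ as follows.

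| Stepsize rule | Arbitrary $C$ | $C=\mathbb R^n$ |
|---|---|---|
| Rule N | $\dfrac2\nu$ | $\dfrac2\nu$ |
| Rule I | $2+\dfrac{2(1-\nu)}\sigma$ | $\max\Big\{4-2\nu,\ \dfrac{2(1+\sigma)}{\sigma(1+\nu)}\Big\}$ |
| Best regular rule | $2+\dfrac{2(1-\nu)}\sigma$ | $\dfrac{2(1+\sigma)}{\sigma(1+\nu)}$ |

For instance, $\nu=1/2$ and $\sigma=1$ give the exponents $4$, $3$ and $8/3$ in the last column. A *regular* rule (Definition 2.2) is restricted only in its first four iterations. Afterwards it may choose any stepsizes, with full knowledge of the problem.

The lower bounds require the constant $K$ of the problem class to exceed a threshold depending on $\tau,\delta,\mu$. They concern Algorithm A and are not bounds for all methods. For Lipschitz mappings in fixed dimension, for example, an ellipsoid-type method depends only polylogarithmically on $1/\varepsilon$ [1].

Two older ideas enter the proofs. The identity in Lemma 3.3 is the one behind the transportation formula for enlargements of monotone operators [2]. Here it shows that rejected trial steps force $F$ to be almost affine along the search ray. Lemma 4.2 uses the slow zigzag of the relaxation method in a thin wedge (see Goffin [5]), and makes the algorithm build that wedge from its own cuts.

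Section 2 fixes the definitions. Section 3 introduces the improved rule and proves the upper bounds. Section 4 gives the matching examples, followed by an example in which Rule N is far better than Rule I.

## 2. Preliminaries

Unless stated otherwise, $0<\nu<1$, $\nu\le\sigma\le1$ and $0<\varepsilon\le1$. We write $t_+=\max\{t,0\}$, $[t]_0^1=\min\{t_+,1\}$ and $\omega_\gamma(t)=\max\{t^\gamma,t\}$.

**Definition 2.1.** A problem with starting point $x^1$ belongs to $\mathcal P(\nu,\sigma,K)$ if $S_M\ne\emptyset$, $\operatorname{dist}(x^1,S_M)\le K$, and for all $x,y\in\mathbb R^n$,
$$\|F(x)-F(y)\|\le K\omega_\nu(\|x-y\|),\tag{2.1}$$
$$\langle F(x)-F(y),x-y\rangle\le K\|x-y\|\,\omega_\sigma(\|x-y\|).\tag{2.2}$$

When $\sigma=\nu$, condition (2.2) follows from (2.1). The case $\sigma=1$ includes a Lipschitz mapping minus a monotone Hölder mapping, such as the gradient of a $C^{1,1}$ function minus a convex $C^{1,\nu}$ function.

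**Definition 2.2.** A rule for choosing $\lambda_k$ is *regular* if there are $\tau>0$ and $\delta\in(0,1)$ with the following property. Whenever $k\le4$, $\|r(w^k,1)\|\ge1$ and $\lambda=\tau$ passes (1.2), the rule chooses $\lambda_k=\tau$.

Any backtracking rule with a fixed first trial step and a test implied by (1.2) is regular. In particular, Rules I and N are regular.

**Definition 2.3.** For $w\in\mathbb R^n$ and $\lambda>0$, form $z$ and $g$ as in Step 2. The *depth* of the resulting cut is its distance from $w$:
$$D(w,\lambda)=\langle g,w-z\rangle_+/\|g\|,$$
with $D(w,\lambda)=0$ if $g=0$. Note that $g=\lambda F(z)$ when $C=\mathbb R^n$.

**Lemma 2.4** ([4]; see [9, Lemma 2.5 and Remark 2.6]). *For every $w\in\mathbb R^n$, the ratio $\|r(w,\lambda)\|/\lambda$ is nonincreasing in $\lambda>0$, and $\|r(w,\lambda)\|\ge\min\{1,\lambda\}\|r(w,1)\|$.*

**Lemma 2.5** ([9, Lemmas 3.2 and 3.3, proof of Theorem 3.5]). *For continuous $F$, backtracking with either test terminates from any first trial step. Moreover, $S_M\subset T_k$.*

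The inclusion holds for every $\lambda_k>0$, since for $p\in S_M$,
$$\langle g,p-z\rangle=\langle w-\lambda F(w)-z,p-z\rangle+\lambda\langle F(z),p-z\rangle\le0.$$

**Lemma 2.6.** *Conditions (2.1) and (2.2) hold for Lipschitz mappings and are preserved under sums. If a bounded mapping $\Psi$ satisfies them with constant $K$, and $\chi\colon\mathbb R^n\to[0,1]$ is Lipschitz, then $\chi\Psi$ satisfies them with constant $K+\operatorname{Lip}(\chi)\sup\|\Psi\|$.*

*Proof.* Use $t\le\omega_\gamma(t)$ and
$$\chi(x)\Psi(x)-\chi(y)\Psi(y)=\chi(x)(\Psi(x)-\Psi(y))+(\chi(x)-\chi(y))\Psi(y).\qquad\square$$

## 3. Iteration bounds for VIPs

For $C=\mathbb R^n$ we introduce a third rule, whose first trial point stays away from $w^k$ as the residual becomes small.

**Rule L.** Apply Rule I with first trial step $\tau\max\{1,1/\|F(w^k)\|\}$ in place of $\tau$. If $F(w^k)=0$, take $\lambda_k=\tau$.

This rule is also regular. Put
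$$\kappa=\frac{\nu(1+\sigma)}{1+\nu},\qquad \alpha_I=1+\frac{1-\nu}{\sigma},\qquad \alpha_*=1+\frac{1-\kappa}{\sigma}=\frac{1+\sigma}{\sigma(1+\nu)}.$$
Then $\nu\le\kappa\le\sigma$, $\kappa<1$ and $1/\sigma\le\alpha_*\le\alpha_I\le1/\nu$.

In this section the problem lies in $\mathcal P(\nu,\sigma,K)$. The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $\nu,\sigma,K,\tau,q,\delta,\mu$.

**Lemma 3.1.** *For any stepsizes, $\sum_kD(w^k,\lambda_k)^2\le(\operatorname{dist}(x^1,S_M)+\mu)^2$.*

*Proof.* Let $p\in S_M$ and $D_k=D(w^k,\lambda_k)$. The selected cut contains $p$ and is at distance at least $D_k$ from $w^k$. Hence
$$\|x^{k+1}-p\|^2\le\|w^k-p\|^2-D_k^2.$$
Put $\rho_k=\|x^k-p\|+\sum_{j\ge k}\mu_j$ and $b=\sum_{j>k}\mu_j$. Since $\|w^k-p\|\le\|x^k-p\|+\mu_k$,
$$\rho_k^2-\rho_{k+1}^2\ge(\|w^k-p\|+b)^2-(\|x^{k+1}-p\|+b)^2\ge D_k^2.$$
Sum over $k$. $\square$

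This proof uses neither (2.1) nor (2.2). It remains to bound the depth from below.

**Lemma 3.2.** *Let $\|r(w,1)\|\ge\varepsilon$. Let $\lambda$ be the accepted stepsize at $w$, let $z$ be the corresponding point, and put $t=\|w-z\|$.*

(a) *Under Rule N, $D(w,\lambda)\gtrsim t\gtrsim\varepsilon^{1/\nu}$.*

(b) *Under Rules I and L, $t\gtrsim\varepsilon^{1/\sigma}$ and*
$$\frac1{D(w,\lambda)}\lesssim\frac1t+\frac{\|F(w)-F(z)\|}{\varepsilon t}.\tag{3.1}$$

*Proof.* Every trial step $\lambda'$ satisfies
$$\|r(w,\lambda')\|\gtrsim\lambda'\varepsilon.\tag{3.2}$$
For Rules I and N this follows from Lemma 2.4 and $\lambda'\le\tau$. For Rule L it follows from $r(w,\lambda')=\lambda'F(w)$.

Let $\gamma=\nu$ in case (a) and $\gamma=\sigma$ in case (b). If the first trial is accepted, then $t\gtrsim\varepsilon\ge\varepsilon^{1/\gamma}$. Otherwise $\lambda'=\lambda/q$ was rejected. With $t'=\|r(w,\lambda')\|$, the rejection and (2.1) or (2.2) give
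$$K\lambda'\omega_\gamma(t')>\delta t'\gtrsim\lambda'\varepsilon.\tag{3.3}$$
Thus $t'\gtrsim\varepsilon^{1/\gamma}$, and $t\ge qt'$ by Lemma 2.4.

Either test gives $\langle g,w-z\rangle\ge(1-\delta)t^2$. Also $\|g\|\le t+\lambda\|F(w)-F(z)\|$. Under Rule N this is at most $(1+\delta)t$, which proves (a). For (b), use $\lambda/t\lesssim1/\varepsilon$ from (3.2). $\square$

A trial point $y$ rejected by (1.1) satisfies $\langle F(w)-F(y),w-y\rangle>0$. This sign alone restricts the variation of $F$ in every direction.

**Lemma 3.3.** *Suppose that $0<t=\|x-y\|\le1$ and $\langle F(x)-F(y),x-y\rangle\ge0$. Then*
$$\|F((1-q)x+qy)-(1-q)F(x)-qF(y)\|\le5Kt^\kappa.$$

*Proof.* Put $\bar x=(1-q)x+qy$, $\bar F=(1-q)F(x)+qF(y)$ and $e=F(\bar x)-\bar F$. We may assume $e\ne0$. Let
$$\rho=t^{(1+\sigma)/(1+\nu)}\le t,\qquad v=\bar x+\rho e/\|e\|.$$
Expanding both sides gives
$$\begin{aligned}&(1-q)\langle F(v)-F(x),v-x\rangle+q\langle F(v)-F(y),v-y\rangle\\&\qquad=\langle F(v)-\bar F,v-\bar x\rangle+q(1-q)\langle F(x)-F(y),x-y\rangle.\end{aligned}$$
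Both $x$ and $y$ are within $2t$ of $v$. By (2.2), the left side is at most $4Kt^{1+\sigma}=4K\rho^{1+\nu}$. By (2.1) and the sign assumption, the right side is at least $\rho\|e\|-K\rho^{1+\nu}$. Hence $\|e\|\le5K\rho^\nu=5Kt^\kappa$. $\square$

**Theorem 3.4.** *Run Algorithm A on a problem in $\mathcal P(\nu,\sigma,K)$, in any dimension. Let $N_\varepsilon$ be the number of indices $k$ with $\|r(w^k,1)\|\ge\varepsilon$.*

(a) *Under Rule N, $N_\varepsilon\lesssim\varepsilon^{-2/\nu}$.*

(b) *Under Rule I, $N_\varepsilon\lesssim\varepsilon^{-2\alpha_I}$.*

(c) *Under Rule I with $C=\mathbb R^n$, $N_\varepsilon\lesssim\varepsilon^{-2\max\{2-\nu,\alpha_*\}}$.*

(d) *Under Rule L with $C=\mathbb R^n$, $N_\varepsilon\lesssim\varepsilon^{-2\alpha_*}$.*

*Proof.* By Lemma 3.1, a bound $D(w^k,\lambda_k)\gtrsim\varepsilon^\alpha$ at all the counted indices implies $N_\varepsilon\lesssim\varepsilon^{-2\alpha}$. Fix such an index and use the notation of Lemma 3.2.

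*Step (i).* Part (a) follows from Lemma 3.2(a). For (b), condition (2.1) gives
$$\|F(w)-F(z)\|/t\le K\max\{t^{\nu-1},1\}\lesssim\varepsilon^{-(1-\nu)/\sigma}.$$
Then (3.1) gives $1/D(w,\lambda)\lesssim\varepsilon^{-\alpha_I}$.

*Step (ii).* Now let $C=\mathbb R^n$. If $t>1$, then (2.1) and (3.1) give $1/D(w,\lambda)\lesssim1/\varepsilon$, which is enough. Assume $t\le1$.

Let $y_0,\dots,y_m=z$ be the trial points, and put
$$t_j=\|y_j-w\|=q^jt_0,\qquad G_j=(F(y_j)-F(w))/t_j.$$
Let $i$ be the first index with $t_i\le1$. Then $t_i\ge\min\{t_0,q\}$. For $i\le j<m$, the point $y_j$ was rejected and $y_{j+1}=(1-q)w+qy_j$. Lemma 3.3 yields
$$\|G_{j+1}-G_j\|\le(5K/q)\,t_j^{\kappa-1}.$$
These bounds increase geometrically because $\kappa<1$. Since $\|G_i\|\le Kt_i^{\nu-1}$, summation gives
$$\|G_m\|\lesssim\min\{t_0,q\}^{\nu-1}+t^{\kappa-1}.$$

*Step (iii).* Substitute this into (3.1) and use $t\gtrsim\varepsilon^{1/\sigma}$:
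$$1/D(w,\lambda)\lesssim\varepsilon^{-\alpha_*}+\varepsilon^{-1}\min\{t_0,q\}^{\nu-1}.$$
Rule I has $t_0\ge\tau\varepsilon$, which proves (c). Rule L has $t_0\ge\tau$, which proves (d). $\square$

*Remark 3.5.* By (3.3), a rejected step at a counted iteration satisfies $\lambda'\gtrsim\min\{1,t'\}^{1-\gamma}\gtrsim\varepsilon^{1/\gamma}$. The first trial step is at most $\tau/\varepsilon$. So each counted iteration uses $O(\log(2/\varepsilon))$ evaluations of $F$ under all three rules.

## 4. Worst-case examples

We first show that a single point with large residual and shallow cuts can be turned into a long run of Algorithm A.

**Definition 4.1.** A *core* of level $\varepsilon$ with constant $K_0$ consists of:

- a closed convex set $Q\subset\mathbb R^m$ containing $0$, and a point $\xi^*\in Q$ with $\|\xi^*\|\le K_0$;
- a mapping $\Phi\colon\mathbb R^m\to\mathbb R^m$, bounded by $K_0$, that satisfies (2.1) and (2.2) with constant $K_0$;
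- a $K_0$-Lipschitz function $h\colon\mathbb R^m\to[0,K_0]$.

These must satisfy
$$\langle\Phi(\xi),\xi\rangle+h(\xi)\ge0\quad\forall\,\xi,\qquad h(\xi^*)=0,\qquad\|\xi^*-P_Q(\xi^*-\Phi(\xi^*))\|\ge\varepsilon.$$
We write $\zeta=P_Q(\xi^*-\lambda\Phi(\xi^*))$, and $D_0(\lambda)$ for the depth at $\xi^*$ in VIP$(Q,\Phi)$.

**Lemma 4.2.** *Fix a regular rule with constants $\tau,\delta$, a core of level $\varepsilon$, and $0<d\le10^{-4}\delta$. Suppose that $D_0(\lambda)\le d$ for all $\lambda>0$. For Rule I it suffices to assume this for $\lambda\le\tau$. For Rule N it suffices to assume it for those $\lambda$ that pass (1.2) at $\xi^*$ in* VIP$(Q,\Phi)$.

*Then there is a problem in $\mathcal P(\nu,\sigma,K)$, with $C=Q\times\mathbb R^2$ and $x^0=x^1$, on which every run satisfies*
$$\|r(w^k,1)\|\ge\varepsilon\qquad\text{for }1\le k\le1/(3d^2).$$
*Here $K$ depends only on $\tau,\delta,\mu,K_0$.*

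*Proof.* Write points as $(\xi,u)$, with $u=(y,s)\in\mathbb R^2$. Put $\beta=\delta/100$ and $\Lambda=\max\{2,2\tau,10\mu/\beta\}$.

*Step (i). The problem.* Consider the following data, where $H_j=\{u:\langle v_j,u-b_j\rangle\le0\}$.

| $j$ | $a_j/\Lambda$ | $b_j/\Lambda$ | $v_j/\Lambda$ | $H_j$ |
|---|---|---|---|---|
| 1 | $(10,1)$ | $(10+\beta,0)$ | $(0,1)$ | $s\le0$ |
| 2 | $(10,0)$ | $(9+\beta,-1-\beta)$ | $(1,1)$ | $y+s\le8\Lambda$ |
| 3 | $(9,-1)$ | $(6,-1-\beta)$ | $(3,0)$ | $y\le6\Lambda$ |
| 4 | $(6,-1)$ | $(6+\beta)(1,d)$ | $(d,-1)$ | $s\ge dy$ |

Let $W_j$ be the closed disc of radius $\beta\Lambda/10$ about $a_j$, and let $Z=[2\Lambda,6\Lambda]\times[-\Lambda/2,\Lambda/2]$. The nine sets $W_j$, $\{b_j\}$, $Z$ are pairwise at least $\beta\Lambda/2$ apart.

From the table, $\langle v_j,b_j\rangle\ge0$ and $\langle v_j,a_j\rangle\ge\Lambda^2$. For $u\in W_j$ we have $\|u\|\le11\Lambda$ and
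$$\|u-b_j-v_j\|\le2\beta\Lambda,\qquad\|u-b_j\|\ge\Lambda/2,\qquad\langle u-b_j,u\rangle\ge(1-23\beta)\Lambda^2>0.\tag{4.1}$$

Using cutoff functions of width $\beta\Lambda/4$, choose a compactly supported Lipschitz mapping $V\colon\mathbb R^2\to\mathbb R^2$ that vanishes on $Z$ and on the unit disc, and satisfies
$$V(u)=(u-b_j)/\tau\quad(u\in W_j),\qquad V(b_j)=v_j/\tau.$$
Add $(-\langle V(u),u\rangle)_+\,u/\|u\|^2$ to $V(u)$ for $u\neq0$. This changes none of the prescribed values, and now $\langle V(u),u\rangle\ge0$ everywhere. The Lipschitz constant of $V$ is bounded in terms of $\tau,\delta,\mu$.

Let $\chi(u)=\big(1-2\operatorname{dist}(u,Z)/(\beta\Lambda)\big)_+$, and define
$$F(\xi,u)=\Big(\chi(u)\Phi(\xi),\ V(u)+\chi(u)\,(h(\xi),0)\Big),\qquad x^0=x^1=(\xi^*,a_1).$$
Since $y\ge1$ on the support of $\chi$,
$$\langle F(\xi,u),(\xi,u)\rangle=\chi(u)\big(\langle\Phi(\xi),\xi\rangle+yh(\xi)\big)+\langle V(u),u\rangle\ge0.$$
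Thus $0\in S_M$. By Lemma 2.6, the problem lies in $\mathcal P(\nu,\sigma,K)$ with $K$ as claimed.

*Step (ii). The first four iterations.* We show by induction on $j\le4$ that $w^j=(\xi^*,u)$ with $\|u-a_j\|\le\sum_{i\le j}\mu_i$. This is clear for $j=1$.

Such a $u$ lies in $W_j$. The trial step $\tau$ therefore gives $z=(\xi^*,b_j)$. By (4.1), the residual is at least $\Lambda/(2\tau)\ge1$, and
$$\tau\|F(w^j)-F(z)\|\le2\beta\Lambda\le\delta\|w^j-z\|.$$
Regularity forces $\lambda_j=\tau$. Hence $g^j=(0,v_j)$ and $T_j=\mathbb R^m\times H_j$.

We have $\operatorname{dist}(a_j,H_j)\ge\Lambda$, while $a_j\in H_i$ for $i<j$. So $T_j$ is the cut selected. For $j\le3$ we have $P_{H_j}(a_j)=a_{j+1}$, and nonexpansiveness completes the induction.

Every $v_j$ has a nonnegative first coordinate, and $x^0=x^1$. As long as only $T_1,\dots,T_4$ are selected, it follows that $\xi$ stays equal to $\xi^*$ and that $y$ is nonincreasing along $x^1,w^1,x^2,w^2,\dots$. In particular, $y\le6\Lambda$ from $x^4$ on. The fourth projection lowers $y$ by at most $2d\Lambda$ and lands on the line $s=dy$.

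*Step (iii). The zigzag.* We show by induction, for $5\le k\le1/(3d^2)$, that
$$x^k=(\xi^*,y,s)\quad\text{with}\quad3\Lambda\le y\le6\Lambda,\quad s\in\{0,dy\},\tag{4.2}$$
and that iteration $k$ selects $T_1$ or $T_4$. Step (ii) gives (4.2) for $k=5$.

By (4.2), $w^k=(\xi^*,y_k,s_k)$ with $(y_k,s_k)\in Z$ and $s_k\ge-\mu_k$. Thus $F(w^k)=(\Phi(\xi^*),0,0)$, and the residual at $w^k$ is at least $\varepsilon$. For any stepsize $\lambda$,
$$z=(\zeta,y_k,s_k),\qquad F(z)=(\Phi(\zeta),h(\zeta),0),\qquad g=(g_0,\lambda h(\zeta),0),$$
where $g_0$ is the normal of the cut in VIP$(Q,\Phi)$. A stepsize that passes (1.2) for $F$ also passes it for $\Phi$. So $D_0(\lambda_k)\le d$ in each case of the hypothesis.

For $5\le j\le k$ we have $y_k\le y_j$. Since $h\ge0$, the formula for $g$ gives
$$\operatorname{dist}(w^k,T_j)\le D_0(\lambda_j)\le d.$$
Also $w^k\in T_2\cap T_3$. On the other hand,
$$\operatorname{dist}(w^k,T_1)+\operatorname{dist}(w^k,T_4)\ge\frac{dy_k}{\sqrt{1+d^2}}>2d.$$
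Hence $T_1$ or $T_4$ is selected, and $x^{k+1}$ lies on its boundary.

Projection onto $T_1$ does not change $y$. Projection onto $T_4$ lowers it by at most $d(dy_k-s_k)\le6d^2\Lambda+d\mu_k$. Including all inertial displacements, the $y$-coordinate of $x^{k+1}$ is at least
$$6\Lambda-2d\Lambda-2\mu-6d^2\Lambda k\ge3\Lambda.$$
This completes the induction. $\square$

The next four examples are cores with an absolute constant $K_0$. In all of them $\varepsilon\le1/4$.

For the first two, let
$$\varphi_\gamma(t)=\operatorname{sgn}(t)\min\{|t|^\gamma,1\},\qquad\psi(t)=\varphi_\nu(t)-\operatorname{sgn}(t)[|t|-1]_0^1,$$
and take
$$Q=\mathbb R^2,\qquad\Phi(\xi)=(-\psi(\xi_1),\varphi_\sigma(\xi_2)),\qquad h(\xi)=\big(\xi_1\psi(\xi_1)-\xi_2\varphi_\sigma(\xi_2)\big)_+.\tag{4.3}$$
Each $\varphi_\gamma$ is nondecreasing and $\gamma$-Hölder with constant $2$. The function $-\psi$ is the sum of a nonincreasing function and a $1$-Lipschitz one. This gives (2.1) and (2.2). Moreover, $0\le h\le1$, and $t\psi(t)$ and $t\varphi_\sigma(t)$ are $2$-Lipschitz.

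**Example 4.3** (Rule N). In (4.3), take $\xi^*=(\varepsilon^{1/\nu},\varepsilon^{1/\sigma})$. Then $h(\xi^*)=0$ and $\Phi(\xi^*)=(-\varepsilon,\varepsilon)$. With $t=\lambda\varepsilon$,
$$\zeta=(\varepsilon^{1/\nu}+t,\ \varepsilon^{1/\sigma}-t).$$
If $\lambda$ passes (1.2), then $\|\Phi(\zeta)-\Phi(\xi^*)\|<2\varepsilon$. The second coordinate forces $t<2\varepsilon^{1/\sigma}$, so $\zeta_1\le3\varepsilon<1$. The first coordinate then forces $\zeta_1^\nu<3\varepsilon$. Consequently
$$D_0(\lambda)\le\|\xi^*-\zeta\|\le2(3\varepsilon)^{1/\nu}.$$

**Example 4.4** (all stepsizes, no constraint). Put $\ell=\varepsilon^{1/\sigma}$ and $d_0=\varepsilon^{\alpha_*}$. Then $d_0\le\ell$ and $d_0^{1+\nu}=\varepsilon\ell$. In (4.3), take
$$\xi^*=(a,\ell),\qquad a^\nu=\varepsilon d_0/(2\ell).$$
Since $a^\nu\le\varepsilon\le d_0^\nu$, we have $a\le d_0$, and hence $h(\xi^*)=0$. Also $\|\Phi(\xi^*)\|\ge\varepsilon$. With $u=\lambda\varepsilon/\ell$,
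$$\zeta=\big(a+ud_0/2,\ \ell(1-u)\big),\qquad\langle\Phi(\zeta),\xi^*-\zeta\rangle=u\Big(\frac{d_0}2\psi(\zeta_1)+\ell\varphi_\sigma(\zeta_2)\Big).$$

If $u\ge4$, then $\zeta_1\le d_0(u-1)$, and
$$0\le d_0\psi(\zeta_1)\le\min\{d_0,\varepsilon\ell(u-1)^\nu\}\le\min\{\ell,\varepsilon\ell(u-1)^\sigma\}=-\ell\varphi_\sigma(\zeta_2).$$
Thus $D_0(\lambda)=0$.

If $u<4$, then $\zeta_1\le3d_0<1$. So $\|\Phi(\zeta)\|\ge\psi(\zeta_1)\ge(ud_0/2)^\nu$, and
$$D_0(\lambda)\le\frac{ud_0}2+\frac{u\varepsilon\ell}{(ud_0/2)^\nu}=\Big(\frac u2+2^\nu u^{1-\nu}\Big)d_0\le6d_0.$$
Therefore $D_0(\lambda)\le6\varepsilon^{\alpha_*}$ for every $\lambda>0$.

The next two cores contain a fast rotation on a small disc. Let $J$ be the rotation of $\mathbb R^2$ through $\pi/2$. For $\rho=\|\eta\|$, put
$$M(\eta)=A(\rho)J\eta+B(\rho)\eta/\rho,\qquad A(\rho)=\big(1-(\rho-1)_+^2\big)_+,\qquad B(\rho)=3[\rho-1]_0^1,$$
with $M(0)=0$. The mapping $M$ is bounded and Lipschitz, and equals $J$ on the unit disc. In the polar frame, the symmetric part of its Jacobian is
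$$\begin{pmatrix}B'&\rho A'/2\\ \rho A'/2&B/\rho\end{pmatrix}.$$
For $\rho<1$ and $\rho>2$, this matrix is diagonal and nonnegative. For $1<\rho<2$, its diagonal is positive and its determinant is $9(\rho-1)/\rho-\rho^2(\rho-1)^2>0$. Hence $M$ is monotone.

For $0<\ell\le1$, define
$$R_\ell(\eta)=-[2-\rho]_0^1\,\ell^\nu M(\eta/\ell),\qquad h_\ell(\eta)=-\langle R_\ell(\eta),\eta\rangle=[2-\rho]_0^1\,\ell^\nu\rho B(\rho/\ell).$$
The inequality $\ell^\nu\min\{1,t/\ell\}\le t^\nu$, the monotonicity of $M$ and Lemma 2.6 show that $R_\ell$ satisfies (2.1) and (2.2) with an absolute constant. Since $\rho B(\rho/\ell)$ is $9$-Lipschitz in $\rho$, the nonnegative function $h_\ell$ is uniformly bounded and uniformly Lipschitz. On the disc $\|\eta\|\le\ell$,
$$R_\ell(\eta)=-\ell^{\nu-1}J\eta,\qquad h_\ell(\eta)=0.\tag{4.4}$$

**Example 4.5** (Rule I, no constraint). Let $\varepsilon$ be small enough that $\ell=(1+\tau)\varepsilon\le1$. Take $Q=\mathbb R^2$, $\Phi=R_\ell$, $h=h_\ell$ and any $\xi^*$ with $\|\xi^*\|=\varepsilon\ell^{1-\nu}$. By (4.4), $\|\Phi(\xi^*)\|=\varepsilon$ and $h(\xi^*)=0$.

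For $\lambda\le\tau$ we have $\|\zeta\|\le\ell$. Then $\Phi(\zeta)\perp\zeta$, so the cut contains $0$. Hence
$$D_0(\lambda)\le\|\xi^*\|\le(1+\tau)\varepsilon^{2-\nu}.$$

**Example 4.6** (all stepsizes, with a constraint). Put $\ell=\varepsilon^{1/\sigma}$, write $\xi=(\eta,b)\in\mathbb R^2\times\mathbb R$, and take
$$Q=\{(\eta,b):\|\eta\|\le\ell\},\qquad\Phi(\eta,b)=(R_\ell(\eta),\varphi_\sigma(b)),\qquad h(\eta,b)=h_\ell(\eta).$$
Let $\xi^*=(\eta^*,\ell)$ with $\|\eta^*\|=\varepsilon\ell^{1-\nu}\le\ell$. Then $h(\xi^*)=0$, and the last coordinate of the residual equals $\varepsilon$.

Put $t=\lambda\varepsilon$. The first block of $\zeta$ is the radial projection of $\eta^*+te$ onto the disc of radius $\ell$, where $e$ is a unit vector orthogonal to $\eta^*$. Write $\xi^*-\zeta=(v,t)$, so that $\|v\|\le t$. By (4.4), the normal of the cut satisfies
$$g_0=\big(v+\lambda\ell^{\nu-1}Jv,\ \lambda\varphi_\sigma(\ell-t)\big),\qquad\langle g_0,\xi^*-\zeta\rangle=\|v\|^2+t^2\varphi_\sigma(\ell-t)/\varepsilon.$$

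If $t\ge2\ell$, this inner product is nonpositive. If $t<2\ell$, it is at most $2t^2$. In that case $\|\eta^*+te\|\le3\ell$, so $\|v\|\ge|\langle v,e\rangle|\ge t/3$, and
$$\|g_0\|\ge\lambda\ell^{\nu-1}\|v\|\ge\frac{t^2}{3\varepsilon\ell^{1-\nu}}.$$
Therefore $D_0(\lambda)\le6\varepsilon\ell^{1-\nu}=6\varepsilon^{\alpha_I}$ for every $\lambda>0$.

**Theorem 4.7.** *Fix $0<\nu<1$, $\nu\le\sigma\le1$ and the parameters $\tau,\delta,\mu$. There are $K=K(\tau,\delta,\mu)$ and $c>0$ with the following property. For each row below and every sufficiently small $\varepsilon$, some problem in $\mathcal P(\nu,\sigma,K)$ makes Algorithm A satisfy*
$$\|r(w^k,1)\|\ge\varepsilon\qquad\text{for all }1\le k\le c\,\varepsilon^{-a},$$
*for every admissible choice of the inertial factors.*

| Stepsize rule | Feasible set | $a$ |
|---|---|---|
| Rule N | $\mathbb R^4$ | $2/\nu$ |
| Rule I | $\mathbb R^4$ | $2\max\{2-\nu,\alpha_*\}$ |
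| Any regular rule | $\mathbb R^4$ | $2\alpha_*$ |
| Any regular rule | a cylinder in $\mathbb R^5$ | $2\alpha_I$ |

*In particular, all four bounds of Theorem 3.4 are sharp.*

*Proof.* Apply Lemma 4.2 with $d$ equal to the depth bound in the relevant example. The first row follows from Example 4.3, the third from Example 4.4, and the fourth from Example 4.6. For the second row, use Example 4.4 if $\alpha_*\ge2-\nu$, and Example 4.5 otherwise. $\square$

*Remark 4.8.* The inequality $\alpha_*\ge2-\nu$ is equivalent to $\sigma\le1/(1+\nu-\nu^2)$. So Rule I is an optimal regular rule for unconstrained problems exactly in this range. The threshold lies strictly between $\nu$ and $1$. When $\sigma=\nu$, all the exponents equal $2/\nu$, and no regular rule improves on either linesearch of [9].

*Remark 4.9.* The proof of Theorem 3.4(b) also works for continuous $F$ with $\nu=0$. For $\sigma=1$, it gives Rule I an $O(\varepsilon^{-4})$ bound that needs no modulus of continuity. Rule N has no finite bound on this class when $K$ is large. Indeed, $\mathcal P(\nu,1,K)\subset\mathcal P(0,1,K)$, and we may keep $\varepsilon=1/4$ and $K$ fixed in Example 4.3 and Lemma 4.2 while $\nu\to0$.

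The last example shows that the advantage of Rule I depends on the uniform bound (2.1).

**Example 4.10.** Let $C=\mathbb R^2$, and define
$$U(x)=[x_2]_0^1\big([x_1]_0^1,\ 1-[x_1]_0^1\big)+\big(1-[x_2]_0^1\big)\frac{x}{\max\{1,\|x\|\}},$$
$$F(x)=\frac2\tau\Big(e^{\|x\|}U(x)+[x_2-1]_0^1\,\big((-x_1)_+,0\big)\Big).$$
Start from $x^0=x^1=(2R,2R)$ with $R$ large. We claim that Rule N reaches a residual below $1$ in $O(R^2)$ iterations, whereas Rule I needs more than $(R/8)\exp(e^R-2R)$.

*The Minty condition.* We have $\langle U(x),x\rangle\ge0$ everywhere. Where the second term of $F$ is nonzero, $U(x)=(0,1)$ and $x_2>1$, so $\langle F(x),x\rangle\ge(2/\tau)(e^{\|x\|}-x_1^2)\ge0$. Thus $0\in S_M$.

*Rule N.* The mapping $U$ is bounded and Lipschitz. For $\|x\|\ge1$ we have $\|U(x)\|\ge1/2$, because its two summands have a nonnegative inner product. The second term of $F$ is orthogonal to the first. Hence the local Lipschitz constant of $F$ is at most $L(1+\|F\|)$ for some $L$. This is the $(L_0,L_1)$-Lipschitz condition; see [6] for its use with extragradient methods. Gronwall's inequality gives
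$$\|F(z)-F(w)\|\le(1+\|F(w)\|)\big(e^{L\|z-w\|}-1\big).$$
When $\|F(w)\|\ge1$, test (1.2) therefore holds as soon as $e^{L\|z-w\|}-1\le\delta/2$. So the accepted length $\|z-w\|$, and with it the depth, is bounded below independently of $R$. Lemma 3.1 gives the bound $O(R^2)$.

*Rule I.* Let $R\ge\max\{2,2\mu,\log\tau\}$, $w\in[R,2R]^2$ and $E=e^{\|w\|}$. Then $F(w)=(2E/\tau,0)$ has norm at least $1$. The first trial point satisfies
$$z=(w_1-2E,w_2),\qquad E\le-z_1\le2E,\qquad F(z)=(2/\tau)(-z_1,e^{\|z\|}).$$
It is accepted, since $\langle F(w)-F(z),w-z\rangle\le0$. Its cut has depth at most
$$4E^2e^{-E}\le4\exp(2R-e^R).$$
The normals of all these cuts have positive coordinates. Both coordinates of the iterates are therefore nonincreasing, and the distance to a stored cut never grows. Each projection thus has length at most $4\exp(2R-e^R)$, while the inertial displacements total at most $R/2$. It follows that $w^k$ stays in $[R,2R]^2$ for $k\le(R/8)\exp(e^R-2R)$, which proves the claim.

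*Remark 4.11.* One may run Rule N together with Rule I, or with Rule L when $C=\mathbb R^n$, and keep the stepsize whose cut is deeper. This rule is regular. By Lemma 3.1, it attains the optimal exponents of Theorem 4.7 and also the $O(R^2)$ bound in Example 4.10.

**Conclusion.** On the classes $\mathcal P(\nu,\sigma,K)$ with $K$ large, the two linesearches of [9] have different complexity exponents whenever $\sigma>\nu$. Over arbitrary feasible sets, the inner product linesearch is optimal among regular rules. Without constraints it can be improved exactly when $\sigma>1/(1+\nu-\nu^2)$, and a longer first trial step achieves the full improvement. Our lower bounds do not cover stepsize rules that are not regular.
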